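# The cost of a practical lower bound on the basic cycle time in the joint replenishment problem with minimum order quantities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider periodic policies for the joint replenishment problem with minimum order quantities, constant demand, no order line set-up costs and no charge for empty replenishments. Porras and Dekker enumerate basic cycle times for this problem and stop at a practical lower bound. Let that bound be 1/K times the shortest period covered by a minimum order. We determine the exponent of the worst-case relative loss, over all numbers of items, as K → ∞. If the periods covered by the minimum orders lie within a fixed factor S ≥ 2 of each other, stopping the enumeration loses $(\log K)^{-1+o(1)}$ against continuing it indefinitely. With the best replenishment frequencies, and for unrestricted data, the worst-case loss against the optimal periodic cost is $(\log K)^{-2+o(1)}$. Both lower bounds are unconditional. They hold with equal holding costs, equal minimum order quantities and demands within a factor of two.

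Keywords: Inventory; Joint replenishment; Minimum order quantities; Correction factor; Worst-case analysis

## 1. Introduction

A buyer who ships several items together, each subject to a minimum order quantity (MOQ), usually plans on a grid of days or hours. In the joint replenishment problem (JRP) the mesh of this grid is the basic cycle time T, and item j is ordered every $k_jT$ time units. If empty replenishment occasions are free, as in the correction of Dagpunar [4], a finer grid costs nothing and can bring savings. Porras and Dekker [9] met this difficulty in their enumeration algorithm for the JRP with MOQ. Their theoretical lower bound on T was about 0.03 hours in a real case, so they stopped at about one hour instead. They gave no estimate of what such a practical bound can cost.

Most related work concerns the standard JRP, which has order line set-up costs and no MOQ. Porras and Dekker [10] treated it with the correction factor, and Schulz and Telha [11] gave approximation algorithms and hardness results. Cohen-Hillel and Yedidsion [3] and Tuisov and Yedidsion [14] proved strong NP-hardness. Segev gave approximation schemes for periodic [12] and dynamic [13] policies. The closest work in method is [12], which preserves only the simple ratios between reorder intervals and rescales the resulting groups of items separately. We borrow that idea for the upper bound in Theorem 1. We know of no earlier determination of the loss caused by a lower bound on T.

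We impose $T\ge a_{\min}/K$, where $a_{\min}$ is the shortest period covered by a minimum order. When these periods are within a fixed factor S ≥ 2 of each other, truncating the algorithm of [9] loses $(\log K)^{-1+o(1)}$ in the worst case. Better frequencies reduce the loss to $(\log K)^{-2+o(1)}$, for all data and against all periodic policies. Our main result is that no choice of frequencies improves the exponent 2. To guarantee a relative error ε, any method must therefore allow basic cycles as short as $a_{\min}\exp(-\varepsilon^{-1/2+o(1)})$.

Section 2 gives the model and two counting estimates. Section 3 treats the enumeration algorithm, then the improved upper bound, and then the lower bound for all frequencies. Section 4 concludes.

## 2. The model

There are M items, and each non-empty replenishment costs A. All data are positive. We use the following notation:

- $D_j$, $h_j$, $MOQ_j$: demand rate, unit holding cost and minimum order quantity of item j
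- $a_j=MOQ_j/D_j$: period covered by a minimum order of item j
- $w_j=h_jD_j/2$: holding cost coefficient of item j
- $T>0$ and integers $k_j\ge1$: basic cycle time and replenishment frequencies
- $t_j=k_jT$: reorder interval of item j

A finite set X of positive numbers is *commensurable* if all its ratios are rational. Let d(X) be the number of points per unit time in $\bigcup_{x\in X}x\mathbb N$. We write d(**t**) when X consists of all the $t_j$, and $d(\mathbf t_G)$ when j is restricted to a group G. The correction factor of [4, 9] is $\Delta(\mathbf k)=T\,d(\mathbf t)$, so the problem is as follows.

*JRP with MOQ and correction factor*

$$\min\; TC^{(c)}(T,\mathbf k)=A\,d(\mathbf t)+\sum_{j=1}^M w_jt_j\qquad\text{s.t. } t_j=k_jT\ge a_j\ \text{ for all } j.$$

A *policy* always means a feasible pair (T, **k**). The unit of time can be chosen freely by rescaling A and the $w_j$.

The algorithm of [9, Section 3.8] decreases T and examines the frequencies $k_j(T)=\lceil a_j/T\rceil$. We define

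$$OPT_K=\inf_{T\ge a_{\min}/K,\ \mathbf k\text{ feasible}}TC^{(c)}(T,\mathbf k),\qquad ENUM_K=\inf_{T\ge a_{\min}/K}TC^{(c)}(T,\mathbf k(T)).$$

The subscript ∞ means that every T > 0 is allowed. The worst-case losses are

$$\varepsilon^*(K)=\sup\Big(\frac{OPT_K}{OPT_\infty}-1\Big),\qquad \varepsilon_S(K)=\sup_{a_{\max}\le S a_{\min}}\Big(\frac{ENUM_K}{ENUM_\infty}-1\Big),$$

where both suprema run over instances with any number of items. Throughout, K is large, logarithms are natural, and

$$L=\log K,\qquad \ell=\log L.$$

**Remark 1.** Without the correction factor the loss is at most 1/K. Raising T to $a_{\min}/K$ lowers the ordering cost A/T, and gives $k_j(T)T\le(1+1/K)a_j$.

The *height* of a positive fraction u/v in lowest terms is ht(u/v) = max(u, v). Height is submultiplicative, and at most $H^2$ fractions have height at most H. A fraction ρ ≠ 1 satisfies $|\log\rho|\ge1/\mathrm{ht}(\rho)$. For commensurable x, y ≥ 1 we have $\mathrm{lcm}(x,y)\ge\mathrm{ht}(x/y)$.

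For disjoint groups G of items, inclusion–exclusion gives

$$d(\mathbf t)\ \ge\ \sum_G d(\mathbf t_G)-\sum_{\{i,j\}\text{ in different groups}}\frac1{\mathrm{lcm}(t_i,t_j)}.\tag{1}$$

The first of our two estimates uses the sieve argument of Erdős [6].

**Proposition 1.** There is a constant $c_0>0$ with the following property. If X is commensurable and x ∈ X is not a multiple of another element of X, then

$$d(X)-d(X\setminus\{x\})\ge\frac{c_0}{x\log(2|X|)}.$$

*Proof.* For each other y ∈ X write y/x = u/v in lowest terms. Then u ≥ 2, and rx is a multiple of y exactly when u divides r. Choose one prime factor of each u. The integers r divisible by none of these primes have density at least $\prod(1-1/p)$, taken over the first |X| primes. Mertens' theorem gives the bound. □

**Proposition 2.** Let X and Y have at most N elements each, and let X ∪ Y be commensurable. Then, uniformly as N → ∞,

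$$\sum_{x\in X,\,y\in Y}\frac1{\mathrm{ht}(x/y)}\le N^{o(1)}\sqrt{|X||Y|}.$$

*Proof.* Scale the numbers to integers and put $\kappa(x,y)=\gcd(x,y)/\sqrt{xy}\ge1/\mathrm{ht}(x/y)$. This is the mean, over the integers r, of the product of $\sqrt x\,1_{x\mid r}$ and $\sqrt y\,1_{y\mid r}$. By the Cauchy–Schwarz inequality,

$$\Big(\sum_{X\times Y}\kappa\Big)^2\le\sum_{X\times X}\kappa\cdot\sum_{Y\times Y}\kappa.$$

Dyer and Harman [5] (see also [1, eq. (4)]) proved that $\sum_{X\times X}\kappa\le Cn\exp(c\log n/\log\log n)$ for every set X of n ≥ 3 positive integers, with absolute constants C and c. The result follows. □

## 3. The loss from a lower bound on T

### 3.1 The enumeration algorithm

We first show that the frequencies **k**(T) can reproduce the ratios inside several groups at once.

**Lemma 1.** Let P, N ≥ 1 and partition the items into groups G. For j ∈ G let $t_j\le P$ be a positive integer multiple of a number $\tau_G$. Put $W=N\prod_G\lceil4P/\tau_G\rceil$, and suppose that $0\le t_j-a_j<1/(2W)$ for all j. Then some T ≥ 1/W satisfies

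$$TC^{(c)}(T,\mathbf k(T))\le A\sum_Gd(\mathbf t_G)+\Big(1+\frac1N\Big)\sum_jw_jt_j.$$

*Proof.* Let η = 1/(4P). Dirichlet's box principle, applied to the numbers $N\tau_G$, gives x ∈ [N, W] and integers $m_G$ with $|x\tau_G-m_G|\le\eta\tau_G$ for all G. Put T = 1/(x − η).

For j ∈ G the integer $k_j=t_jm_G/\tau_G$ lies between $t_j(x-\eta)$ and $t_j(x+\eta)$. Hence

$$0\le k_j-a_j/T\le2\eta t_j+(t_j-a_j)x<1,$$

so $k_j=k_j(T)$. The intervals of group G have all been multiplied by $m_GT/\tau_G$, which lies in [1, 1 + 1/N]. This does not raise the order rate of the group. □

Taking **t** = **a** and N → ∞ shows that, for any partition into commensurable groups,

$$ENUM_\infty\le A\sum_Gd(\mathbf a_G)+\sum_jw_ja_j.\tag{2}$$

**Theorem 1.** For every fixed S ≥ 2 there are constants $c,C_S>0$ such that, for large K,

$$\frac{c}{L\,\ell}\ \le\ \varepsilon_S(K)\ \le\ \frac{C_S\,\ell^2}{L}.$$

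The lower bound holds with equal $h_j$, equal $MOQ_j$ and demands within a factor of two.

*Proof of the upper bound.* Let $a_{\min}=1$ and P = S + 1. Take T < 1/K, and let (T, **k**(T)) have cost Z and n distinct intervals. These lie in [1, P]. Put $n_1=\lfloor L/(8\ell)\rfloor$.

Suppose that $n>n_1$, and select $n_1$ of the intervals. Each has at most P multiples in [1, P], so at least $n_1/P$ of them are not multiples of another selected interval. By Proposition 1,

$$d(\mathbf t)\ge F:=\frac{c_0n_1}{P^2\log(2n_1)}.$$

The basic cycle 1/F ≥ 1/K, with frequencies **k**(1/F), costs at most $AF+(1+1/F)\sum w_ja_j\le(1+1/F)Z$. Here $1/F=O_S(\ell^2/L)$.

Suppose now that $n\le n_1$. Join two intervals if their ratio has height at most $L^3$, and take the connected components as groups. By (1), $\sum_Gd(\mathbf t_G)\le d(\mathbf t)+1/L$. Following a spanning tree shows that a component with $n_G$ intervals has a common divisor $\tau_G\ge L^{-3(n_G-1)}$. With N = L we get $W\le L^{3n+1}\le K/2$, so Lemma 1 applies. Since A ≤ PZ, it gives a basic cycle of at least 1/K with cost at most $(1+O_S(1/L))Z$.

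*Proof of the lower bound.* Take n = ⌈CL⌉, where C is a large constant. Draw $b_1,\dots,b_n$ independently and uniformly from [1, 4/3]. For each i create a pair of items with $a_j=2b_i$ and $a_j=3b_i$. Set $MOQ_j=1$ and $h_j=1/n$, so that $w_j=1/(2na_j)$. For a small constant $c_1$ put

$$T_1=\frac{c_1}{n\log n},\qquad A=\frac{T_1}{320n},\qquad d_0=\sum_i\frac2{3b_i}\le n.$$

By (2), $ENUM_\infty\le1+Ad_0\le2$.

The ordering cost is always at most An < 1, and the holding cost is at least 1. The cost therefore increases with T on each interval where **k**(T) is constant. To bound $ENUM_K$ from below, it suffices to examine the O(nK) left endpoints $T=a_j/k$ with k ≤ ⌈2K⌉.

Fix j and k, and condition on the $b_i$ that determines $a_j$. This fixes T and leaves n − 1 independent pairs. We claim that, except with probability $e^{-\Omega(n)}$,

$$TC^{(c)}(T,\mathbf k(T))\ge1+Ad_0+An/50.\tag{3}$$

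*Case $T\ge T_1$.* For the first item of each remaining pair, the reorder interval exceeds $2b_i$ by at least $T_1/10$ with probability at least 3/4. By Hoeffding's inequality this happens for at least n/2 items, except with probability $e^{-\Omega(n)}$. The holding cost is then at least $1+T_1/160=1+2An$, which implies (3).

*Case $T<T_1$.* For a remaining pair write $b_i/T=r-f$, with r an integer and 0 ≤ f < 1. If f < 1/3, its frequencies are 2r and 3r, and its order rate is $2/(3b_i)-O(T)$. If f ≥ 1/3, its frequencies k′, k″ satisfy |3k′ − 2k″| ∈ {1, 2}. Their greatest common divisor is then at most 2, and the rate is $5/(6b_i)-O(T)$. The second alternative has probability 2/3 − O(T), and $1/(6b_i)\ge1/8$.

Each frequency is at most 5/T and takes any given value with probability O(T). It is therefore divisible by a given integer v with probability O(1/v). Two frequencies from different pairs thus have expected greatest common divisor O(log(1/T)), and their items coincide at expected rate O(T log(1/T)).

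Let Y be the order rate of the remaining pairs, minus their terms in $d_0$. By (1), for small $c_1$ and large n,

$$E[Y]\ge\frac{n-1}{12}-O\big(n^2T\log(1/T)\big)\ge\frac n{20}.$$

Changing one $b_i$ changes Y by at most 1. The bounded differences inequality gives Y ≥ n/40, except with probability $e^{-\Omega(n)}$. Then $d(\mathbf t)\ge d_0+n/40-1$, which implies (3).

For large C, a union bound yields an instance in which (3) holds at all the endpoints. Its relative loss is at least An/100 = Ω(1/(Lℓ)). □

Some restriction on $a_{\max}/a_{\min}$ is necessary in Theorem 1.

**Proposition 3.** For every K ≥ 3 there is an instance with $ENUM_K\ge1.01\,ENUM_\infty$.

*Proof.* Let A = 0.01. Take two items with $a_1=1$, $a_2=\sqrt2$ and $w_ja_j=1/2$. For 2 ≤ r ≤ N add items with $a_j=r$ and $a_j=r\sqrt2$, whose terms $w_ja_j$ total $10^{-4}$. By (2), $ENUM_\infty<1.0172$.

If T > 1/3, then $k_1(T)\le3$, so $k_2(T)/k_1(T)$ lies outside (4/3, 3/2). One of the first two items then has $t_j\ge1.06a_j$, and the cost is at least 1.03.

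If T ∈ [1/K, 1/3], one of 1/T and $\sqrt2/T$ is an irrational number α > 1. By Vinogradov's theorem [15], p/α is equidistributed modulo 1 as p runs through the primes. The sequence ⌈rα⌉ therefore contains a positive proportion of the primes. Their reciprocals have a divergent sum, so finitely many of these frequencies already give Δ ≥ 0.95. Those frequencies are constant in a neighbourhood of T. By compactness a single N works for every T ∈ [1/K, 1/3], and the cost there is at least 1 + 0.03 · 0.95 = 1.0285. □

### 3.2 An upper bound with better frequencies

The upper bound of Theorem 1 preserves every ratio of small height. We can do better by giving some of them up. The next lemma adapts the region-growing method of Leighton and Rao [8]. Here a region is the set of multiples of a number τ, and it grows when τ is divided by an integer.

**Lemma 2.** Let X ⊂ [1, ∞) be commensurable with $|X|\le L^4$. Let X′ ⊆ X have at most L/(100ℓ) elements, and put $\sigma=\sum_{x\in X\setminus X'}1/x$. Then X can be partitioned into groups G, each consisting of multiples of some $\tau_G\ge K^{-1/2}$, such that

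$$\sum_Gd(G)-d(X)=O\big(\sigma\ell^3/L+L^{-2}\big).$$

*Proof.* Put θ = 50ℓ/L. We remove one group at a time. Let Y be the set of elements still present, and define

$$G(\tau)=Y\cap\tau\mathbb N,\qquad\mu(\tau)=L^{-6}+\sum_{x\in G(\tau)\setminus X'}\frac1x.$$

Start with any τ ∈ Y. Replace τ by τ/v as long as there is an integer $2\le v\le L^{10}$ for which

(i) G(τ/v) contains an element of X′ that is not in G(τ), or

(ii) $\mu(\tau/v)\ge v^\theta\mu(\tau)$.

Every step enlarges G(τ), so the process stops. Steps of type (i) divide τ by at most $L^{10|X'|}\le e^{L/10}$ in total. The value of μ never decreases and stays in $[L^{-6},L^5]$. Steps of type (ii) therefore divide τ by at most $L^{11/\theta}=e^{11L/50}$ in total. The final τ is thus at least $K^{-1/2}$, and we remove the group G = G(τ).

For x ∈ Y∖G let v(x) ≥ 2 be the denominator of x/τ. The multiples of x meet τℕ at rate 1/(x v(x)). The elements with $v(x)>L^{10}$ contribute at most $L^{-6}$ to the sum of these rates. No other element belongs to X′, since (i) fails. Since (ii) fails, for each $v\le L^{10}$ we have

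$$\sum_{x:\,v(x)=v}\frac1x\le(v^\theta-1)\mu(\tau)\le2\theta\mu(\tau)\log v.$$

Dividing by v and summing gives

$$d(G)+d(Y\setminus G)-d(Y)\le L^{-6}+O(\theta\ell^2)\mu(\tau).$$

Now sum over the at most $L^4$ groups. The left sides telescope, and the final values of μ total at most $\sigma+L^{-2}$. □

**Theorem 2.** There is an absolute constant C such that, for large K, for every instance and every prescribed $T\le a_{\min}/K$, some feasible **k** satisfies

$$TC^{(c)}(T,\mathbf k)\le\Big(1+\frac{C\ell^5}{L^2}\Big)OPT_\infty.$$

In particular, $\varepsilon^*(K)\le C\ell^5/L^2$.

*Proof.* Take a policy of cost $Z\le(1+L^{-2})OPT_\infty$, and scale time so that its shortest interval is 1. Then A ≤ Z and T ≤ 1/K.

We will use the following rounding step. If the intervals of a group are multiples of $\tau\ge K^{-1/2}$, multiply them all by T⌈τ/T⌉/τ. They become multiples of T and remain feasible. The order rate of the group does not rise, and its holding cost rises by a factor of at most $1+K^{-1/2}$.

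If $A\le Z/L^4$, round every interval up to a multiple of $L^{-2}$ and apply the rounding step. The cost is at most $(1+O(L^{-2}))Z$. We may therefore assume that $A>Z/L^4$.

Let $X_0$ be the set of intervals not exceeding $L^2$. For non-empty $X\subseteq X_0$, give each item the smallest feasible multiple of an element of X, and assign the item to one such element. Let Z(X) be A d(X) plus the resulting holding cost. Since $1\in X_0$, we have $Z(X_0)\le(1+L^{-2})Z$.

Choose $X=\{x_1<\dots<x_n\}$ to minimise Z(X), with n as small as possible. No element of X is then a multiple of another. Let $H_i$ be the holding cost of the items assigned to $x_i$. For i < n we could delete $x_i$ and move these items to the corresponding multiples of $x_{i+1}$. This cannot lower the cost, so Proposition 1 gives

$$H_i(x_{i+1}-x_i)\ge\frac{c_0A}{\log(2n)}.$$

Take square roots, sum over i < r and apply the Cauchy–Schwarz inequality. As $\sum H_i\le2Z$, we obtain

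$$\frac A{x_r}\le\frac{2Z\log(2n)}{c_0(r-1)^2}\qquad(2\le r\le n).\tag{4}$$

Since $A/x_n>Z/L^6$, it follows that $n\le L^4$.

Let X′ consist of the ⌊L/(100ℓ)⌋ smallest elements of X, or of all of X if there are fewer. Summing (4) over the remaining elements gives $A\sigma=O(Z\ell^2/L)$. The groups of Lemma 2 therefore satisfy

$$A\sum_Gd(G)\le A\,d(X)+O(Z\ell^5/L^2).$$

Applying the rounding step to each group completes the proof. □

### 3.3 Construction of the instances

For the lower bound we build a chain of M items. Consecutive values $a_i$ have a ratio of small height, so consecutive items share orders. Each link also contributes a factor 3, so preserving all links requires $T=O(3^{-M})$.

The difficulty is that a policy may break some links, rescale the pieces, and recover its loss through new coincidences between pieces. We have to exclude every such rearrangement, even when A is nearly as large as $M^{-2}$.

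Fix an integer g ≥ 4, let q be a large integer, and put

$$M=q^g,\qquad m=20g^2,\qquad\delta=q^{-g-12}.$$

In Sections 3.3 and 3.4, constants may depend on g, and o(1) refers to q → ∞. Given primes $p_1,\dots,p_{M+m-1}$ in [5, q], define

$$a_i=2^{-e_i}\,3^i\,p_ip_{i+1}\cdots p_{i+m-1}\qquad(i=1,\dots,M),\tag{5}$$

where the integer $e_i$ is chosen so that $1\le a_i<2$. Items i and j are *far* if |i − j| ≥ m, and *near* otherwise.

**Lemma 3.** For large q the primes can be chosen so that the following properties hold.

(a) If i ≠ j and ρ has height at most $q^5$, then either $a_i=\rho a_j$ or $|\log(a_i/(\rho a_j))|>\delta$.

(b) If r ≤ 4g and $i_1$ is far from each of $i_2,\dots,i_r$, then every product $a_{i_1}^{\pm1}\cdots a_{i_r}^{\pm1}$ has height greater than $M^{6g}$.

(c) Let U be a set of items, and let $t_i\in[a_i,e^\delta a_i]$, i ∈ U, be distinct and commensurable. Then

$$\sum_{\{i,j\}\subseteq U:\ q^5<\mathrm{ht}(t_i/t_j)\le M^3}\frac1{\mathrm{ht}(t_i/t_j)}\le q^{-3}|U|.$$

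*Proof.* Choose the $p_i$ independently and uniformly among the primes in [5, q]. If an event E is specified by ν of these variables, call $2^\nu\Pr(E)$ its *load*. The Lovász local lemma [2, Lemma 5.1.1], with the loads as its parameters, has the following consequence. A finite family of events can be avoided if, for each variable, the events involving it have total load at most 1/2. We show that this total is o(1) for a family whose avoidance implies (a)–(c).

*A preliminary estimate.* A product N of r ≤ m of the variables takes any given value with probability at most $q^{-r+o(1)}$, by unique factorisation. The logarithms of distinct odd integers up to 1/δ are at least δ/2 apart modulo log 2. Indeed, their quotient, moved into (1/2, 2) by a power of 2, differs from 1 and has height at most 2/δ. Conditioning on all but g + 12 factors when r is larger, we find that for any arc J of length 4δ modulo log 2,

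$$\Pr(\log N\in J)\le q^{-\min(r,\,g+12)+o(1)}.\tag{6}$$

*Property (a).* Use one event for each pair i > j, and put r = i − j. We have $a_i/a_j=2^e3^rN/N'$ for an integer e, where N and N′ are products of disjoint sets of min(r, m) variables.

If r ≤ 10, the height of $a_i/(\rho a_j)$ is at most $2(3q)^{10}q^5<1/\delta$, so (a) cannot fail. Otherwise condition on N′ and apply (6) for each of the at most $q^{10}$ values of ρ. The failure probability is at most $q^{-1+o(1)}$ for a near pair and $q^{-2+o(1)}/M$ for a far pair. Each event involves at most 2m variables, and each variable occurs in O(1) near pairs and O(M) far pairs. The load at each variable is o(1).

*Property (b).* There are $O(M^{4g})$ choices of indices and signs, and at most $M^{12g}$ fractions of height at most $M^{6g}$. Fix one of each, and condition on the variables not occurring in $a_{i_1}$. Equality with the fraction then prescribes the odd integer $p_{i_1}\cdots p_{i_1+m-1}$, which has probability at most $q^{-m+o(1)}$. The total load is at most $q^{16g^2-20g^2+o(1)}=o(1)$.

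*Property (c).* We show that a small sample from a violating set approximately locates half of that set. This is in the spirit of the counting method of Kleitman and Winston [7].

Suppose that (c) fails. Take a minimal violating set U, and put n = |U|. Regard the pairs in the sum as edges of weight $1/\mathrm{ht}(t_i/t_j)<q^{-5}$. By minimality every vertex has weighted degree greater than $q^{-3}$. In particular, $n>q^2$.

Put each vertex in a sample R independently with probability 1/q. The weight from a vertex i to R has mean $\mu_i>q^{-4}$ and variance at most $q^{-5}\mu_i$. By Chebyshev's inequality it is below $q^{-4}/2$ with probability at most 4/q. By Markov's inequality we can fix R so that |R| ≤ 2n/q and at least n/2 vertices send weight at least $q^{-4}/2$ to R.

Let B be the set of all y > 0, commensurable with the $t_j$, for which

$$\sum_{j\in R:\ \mathrm{ht}(y/t_j)\le M^3}\frac1{\mathrm{ht}(y/t_j)}\ge\frac{q^{-4}}2.\tag{7}$$

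Then B contains at least n/2 of the $t_i$, and $|B|\le M^7$. Proposition 2 gives $|B|q^{-4}/2\le q^{o(1)}\sqrt{|B||R|}$. Hence $|B|\le nq^8$.

Next we give a short approximate description of B. Join j, j′ ∈ R if $\mathrm{ht}(t_j/t_{j'})\le M^6$, and choose a rooted spanning tree in each component. Record the trees and the exact ratio on each tree edge. Also record the logarithm of each root value, rounded to a multiple of δ. The number of possible records is $M^{O(n/q)}\le2^n$.

For a given y, all terms of (7) come from one tree. The sum in (7) is unchanged when y and the values in that tree are scaled together. The record therefore determines a set B′ with at most $nq^8$ elements, obtained from B by rounding the roots. For at least n/2 items, $\log a_i$ is within 2δ of the logarithm of an element of B′. Some $r=\lceil n/(2m)\rceil$ of these items are congruent modulo m, and hence pairwise far.

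Accordingly, we introduce one event for each n, each record whose set B′ has at most $nq^8$ elements, and each set of r pairwise far items. The event is that all r items are this close to B′. The list of records does not depend on the primes, and the values $a_i$ of pairwise far items are independent. By (6) each event has probability at most $(nq^9\delta)^r$. For a given n the total load is at most

$$2^n\binom Mr2^{mr}(nq^9\delta)^r\le\big(O(1)\,Mq^9\delta\big)^r\le q^{-2r},$$

where we used n ≤ 2mr and $M\delta=q^{-12}$. The sum over n is o(1). □

### 3.4 A lower bound for all frequencies

Fix the $a_i$ of Lemma 3, and take

$$MOQ_i=1,\qquad D_i=1/a_i,\qquad h_i=2/M,\qquad A=\delta/(2M).$$

Thus $w_i=1/(Ma_i)$. The $a_i$ are rational, so **t** = **a** defines a policy. Its cost is $Z_0=1+A\,d(\mathbf a)\le2$.

**Lemma 4.** For large q, every policy with $T\ge3^{2-M}$ costs at least $Z_0+A/(10q)$.

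*Proof.* Write $t_i=\lambda_ia_i$, where $\lambda_i\ge1$. Call item i *displaced* if $\lambda_i>e^\delta$. Partition the other items into *classes* according to the value of $\lambda_i$. A *cut* is an index i for which i and i + 1 belong to different classes. Let β be the number of displaced items and γ the number of cuts.

If β + γ = 0, then $k_M/k_1=a_M/a_1$, so by (5) $k_M$ is divisible by $3^{M-1}$. Since $t_M<3$, this gives $T<3^{2-M}$. Hence β + γ ≥ 1. The number s of classes satisfies s ≤ β + γ + 1 ≤ 2(β + γ).

*Step 1. Each cut loses shared orders.* The ratio $a_{i+1}/a_i$ is $3p_{i+m}/p_i$ times a power of 2. Its numerator or its denominator is therefore at most 3q, and $y_i=\mathrm{lcm}(a_i,a_{i+1})\le6q$.

The times $ry_i$, with r not divisible by 3, occur at rate at least 1/(9q). Each contains the prime 3 to the exact power i + 1, so these sets of times are disjoint for different i. If i is a cut, then under **a** these times are order times of at least two classes. Omitting a displaced item lowers d(**a**) by at most 1. Summing over the classes G, we get

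$$\sum_Gd(\mathbf a_G)\ge d(\mathbf a)-\beta+\frac\gamma{9q}.\tag{8}$$

*Step 2. Few items have a ratio of small height with another class.* Let i and j lie in different classes, and put $\rho=t_i/t_j$. Then $a_i/(\rho a_j)=\lambda_j/\lambda_i$, whose logarithm is non-zero and at most δ in absolute value. By (a), $\mathrm{ht}(t_i/t_j)>q^5$.

Call such a pair a *contact* if $\mathrm{ht}(t_i/t_j)\le M^3$, and let U be the set of items that belong to a contact. We claim that

$$|U|=O\big(q(\beta+\gamma)\big).\tag{9}$$

Choose a contact partner f(i) for each i ∈ U. If f(i) is near i, then a cut or a displaced item lies between them. There are O(β + γ) such items i.

Among the remaining items of U, say that distinct i and j conflict if i is near j or f(j), or if j is near f(i). The conflict graph has average degree at most 8m. It therefore has an independent set I containing at least a fraction 1/(8m + 1) of these items. Every i ∈ I is far from the other members of I and from every f(j) with j ∈ I.

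Form a multigraph on the classes, with one edge for each contact {i, f(i)}, i ∈ I. It has no loops. Suppose that it has a cycle of length at most 2g, counting two parallel edges as a cycle. Multiply the ratios of reorder intervals along this cycle. The product has height at most $M^{6g}$. The factors λ cancel, so it is also a product of at most 4g terms $a_i^{\pm1}$. One of the indices belongs to I and is far from all the others. This contradicts (b).

By the Moore bound, a graph on s vertices with no cycle of length at most 2g has at most $s^{1+1/g}+s$ edges. Since $s\le M=q^g$, we get |I| ≤ 2qs. This proves (9).

*Step 3. Different classes share few orders.* Let Γ be the sum of $1/\mathrm{lcm}(t_i,t_j)$ over pairs in different classes. Pairs that are not contacts contribute at most 1/M. The $t_i$ with i ∈ U are distinct: within a class this follows from (5), and across classes from Step 2. Hence (c) and (9) give

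$$\Gamma\le\frac1M+q^{-3}|U|=O\big(q^{-2}(\beta+\gamma)\big).\tag{10}$$

*Step 4. Comparison of costs.* A class G with factor λ satisfies $d(\mathbf t_G)=d(\mathbf a_G)/\lambda\ge d(\mathbf a_G)-|G|(\lambda-1)$. Together with (1) and (8), this gives

$$d(\mathbf t)-d(\mathbf a)\ge\frac\gamma{9q}-\beta-\Gamma-\sum_{i\text{ not displaced}}(\lambda_i-1).$$

Item i adds $(\lambda_i-1)/M$ to the holding cost. For a displaced item this is at least δ/M = 2A. For any other item it is at least $A(\lambda_i-1)$. By (10), for large q,

$$TC^{(c)}(T,\mathbf k)-Z_0\ge A\Big(\beta+\frac\gamma{9q}-\Gamma\Big)\ge\frac{A(\beta+\gamma)}{10q}.\qquad\square$$

**Theorem 3.** For every η > 0 and all sufficiently large K there is an instance with

$$OPT_K\ge\big(1+(\log K)^{-2-\eta}\big)\,OPT_\infty.$$

It has O(log K) items, rational data, equal holding costs, equal minimum order quantities and demands within a factor of two.

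*Proof.* Choose g ≥ 4 with 13/g < η. Let q be the least positive integer with $3^{q^g-2}\ge K$, so that M = O(L). Since $a_{\min}/K\ge3^{2-M}$, Lemma 4 applies to every policy counted in $OPT_K$. As $OPT_\infty\le Z_0\le2$, the relative loss is at least

$$\frac A{20q}=\frac1{40}M^{-2-13/g}.$$

This exceeds $L^{-2-\eta}$ for large K. □

**Corollary 1.** As K → ∞, with S ≥ 2 fixed,

$$\varepsilon^*(K)=(\log K)^{-2+o(1)}\qquad\text{and}\qquad\varepsilon_S(K)=(\log K)^{-1+o(1)}.$$

As ε → 0, the K needed to guarantee $\varepsilon^*(K)\le\varepsilon$ is $\exp(\varepsilon^{-1/2+o(1)})$. The K needed to guarantee $\varepsilon_S(K)\le\varepsilon$ is $\exp(\varepsilon^{-1+o(1)})$.

*Proof.* Combine Theorems 1–3, and note that both losses are non-increasing in K. □

**Remark 2.** The two losses have different benchmarks, but the improvement also holds in a direct comparison. We always have $ENUM_\infty\ge OPT_\infty$. On the lower-bound instances of Theorem 1, Theorem 2 therefore gives $ENUM_K\ge(1+\Omega(1/(L\ell)))\,OPT_K$.

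## 4. Conclusions

When empty replenishments are free, a practical lower bound on the basic cycle time causes a worst-case loss that decays only as a power of log K. For the enumeration algorithm of Porras and Dekker the exponent is 1 when $a_{\max}/a_{\min}$ is bounded by a fixed S ≥ 2. Without such a bound, that loss need not decay at all. The best frequencies achieve the exponent 2 on all instances. No method that respects the lower bound on T achieves a larger exponent, whatever its running time.

These results are asymptotic and concern periodic policies with a growing number of items. They do not imply a noticeable error in the eight-item case of [9]. Theorem 2 proves that good frequencies exist, but does not give a fast way to find them. The lower-order factors in Corollary 1 remain open.

## References

[1] C. Aistleitner, I. Berkes, K. Seip, GCD sums from Poisson integrals and systems of dilated functions, Journal of the European Mathematical Society 17 (2015) 1517-1546; arXiv:1210.0741.

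[2] N. Alon, J.H. Spencer, The Probabilistic Method, 4th ed., Wiley, 2016.

[3] T. Cohen-Hillel, L. Yedidsion, The periodic joint replenishment problem is strongly NP-hard, Mathematics of Operations Research 43 (2018) 1269-1289.

[4] J.S. Dagpunar, Formulation of a multi item single supplier inventory problem, Journal of the Operational Research Society 33 (1982) 285-286.

[5] T. Dyer, G. Harman, Sums involving common divisors, Journal of the London Mathematical Society 34 (1986) 1-11.

[6] P. Erdős, Note on sequences of integers no one of which is divisible by any other, Journal of the London Mathematical Society 10 (1935) 126-128.

[7] D.J. Kleitman, K.J. Winston, On the number of graphs without 4-cycles, Discrete Mathematics 41 (1982) 167-172.

[8] T. Leighton, S. Rao, Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms, Journal of the ACM 46 (1999) 787-832.

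[9] E. Porras, R. Dekker, An efficient optimal solution method for the joint replenishment problem with minimum order quantities, Econometric Institute Report EI 2003-52 (2003); journal version in European Journal of Operational Research 174 (2006) 1595-1615. Section numbers and data refer to the report.

[10] E. Porras, R. Dekker, A solution method for the joint replenishment problem with correction factor, International Journal of Production Economics 113 (2008) 834-851.

[11] A.S. Schulz, C. Telha, Approximation algorithms and hardness results for the joint replenishment problem with constant demands, in: Algorithms – ESA 2011, Lecture Notes in Computer Science 6942 (2011) 628-639.

[12] D. Segev, The continuous-time joint replenishment problem: ε-optimal policies via pairwise alignment, arXiv:2302.09941 (2023).

[13] D. Segev, Near-optimal dynamic policies for joint replenishment in continuous/discrete time, arXiv:2506.18491 (2025).

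[14] A. Tuisov, L. Yedidsion, The continuous joint replenishment problem is strongly NP-hard, arXiv:2006.05310 (2020).

[15] I.M. Vinogradov, The Method of Trigonometrical Sums in the Theory of Numbers, Interscience, 1954.
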